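# Metric- and batch-dependent bounds for quantum chi-squared tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of copies needed to learn a rank-at-most-$r$ state in dimension $d$ to small error $\varepsilon$ in the chi-squared divergence of any monotone metric, using adaptive measurements on at most $t$ copies at a time. For every $t$, the Bures and right-inverse complexities are
$$\Theta\!\left(\frac{\sqrt r\,d^{3/2}}{\varepsilon}\Big(1+\frac{r}{\sqrt{1+t\varepsilon\sqrt{r/d}}}\Big)\right)\quad\text{and}\quad\Theta\!\left(\frac{d^2}{\varepsilon^2}\Big(1+\frac r{\sqrt t}\Big)\right).$$
For the metric with Petz function $f$, the collective complexity is $\Theta\big(\frac{rd}{\varepsilon}(\sqrt{d/r}+1/f(\varepsilon r/d))\big)$ and the one-copy complexity is $r$ times as large, with constants independent of $f$. In the collective model we also find the optimal dependence on the failure probability. The constant-confidence rates come from one lower bound, valid for all $f$ and $t$. We attain it up to an $f$-dependent constant when $f$ grows polynomially faster or slower than the square root, and up to $O(\sqrt{\log 2r})$ in general.

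## 1 Introduction

Quantum chi-squared divergences differ in how they charge a matrix entry that joins a large eigenvalue of the estimate to a small one. The hardest state to learn therefore depends on the divergence. It also depends on how many copies can be measured together, because a block of small mass is barely represented in a small batch. We quantify both effects.

For Bures chi-squared loss, Flammia and O'Donnell [1] obtained $\widetilde O(\sqrt r\,d^{3/2}/\varepsilon)$ copies with collective measurements and $\widetilde O(r^{3/2}d^{3/2}/\varepsilon)$ with adaptive one-copy measurements. Pelecanos, Spilecki, Tang, and Wright [8] removed the logarithms from the first bound. The closest work to ours is the manuscript [4], which proves lower bounds of both orders; the collective one is also reported in [10]. For right-inverse loss, [4] gives the rates $\Theta(d^2/\varepsilon^2)$ and $\widetilde\Theta(rd^2/\varepsilon^2)$. We extend the main theorem of [4] from two losses and two measurement models to every monotone metric and every batch size. We also remove the remaining logarithms from its one-copy rates.

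In trace distance, batches of size $t$ cost a factor $1+r/\sqrt t$ over collective measurements, as shown by Nayak and Zhou [5]; see Keskin, Luo, Majid, and Radzihovsky [3] for $r=d$. Inserting the Fisher-information bound of [5] into the argument of [4] gives this same factor for both chi-squared losses. We show that it is correct for right-inverse loss, but can be too small by a factor of order $r$ for Bures loss. There, batches of up to $\sqrt{d/r}/\varepsilon$ copies save only a constant factor over single copies. For large $r$, the collective rate requires batches of order $r^{3/2}\sqrt d/\varepsilon$ rather than $r^2$.

Our hard instances are the projector states of [4, 5], diluted by a known pure state. Dilution is a standard device; here the best dilution depends on the metric and the batch size. As in [4], the obstruction is that a successful estimate has little mass outside the true support. We replace the loss-specific volume and Sobolev arguments of that work by a variant of the van Trees argument [2], which allows the estimate to choose the subspace on which it is tested.

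Our upper bound follows the eigenvalue-freezing scheme of [1], with entries charged as in [4]. The batch measurement is a Gaussian form of the quasi-purified measurement of [7]; a related Gaussian measurement appears in [5]. We add a batch version of the relative-error bound of [8], and an allocation of copies according to the measured mass at each spectral scale.

### 1.1 Model, losses, and results

Throughout, $d\ge2$ and $1\le r\le d$, and $\mathcal D_{d,r}$ is the set of states on $\mathbb C^d$ of rank at most $r$. The letters $c,C$ denote positive universal constants.

A *Petz function* [9] is an operator monotone $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$. Its mean $m(x,y)=yf(x/y)$ is symmetric, homogeneous, nondecreasing in each variable, and at most $(x+y)/2$. For $A=\operatorname{diag}(a_i)>0$, put
$$\|X\|_A^2=\sum_{i,j}\frac{|X_{ij}|^2}{m(a_i,a_j)},\qquad \chi_f^2(\rho\,\|\,\sigma)=\|\rho-\sigma\|_\sigma^2 .$$
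For singular $\sigma$, the sum runs over its support, and the loss is infinite unless that support contains the support of $\rho$. These are the divergences of [11]. The Bures, Kubo–Mori, geometric, and right-inverse losses correspond to $f(x)=(1+x)/2$, $(x-1)/\log x$, $\sqrt x$, and $2x/(1+x)$.

**Definition 1.1 (Learning model).** Let $t\in\{1,2,\dots,\infty\}$. In each round, a $t$-copy learner measures at most $t$ fresh copies and keeps only the classical outcome. The POVM may depend on earlier outcomes and private randomness. The learner uses at most $n$ copies on every run and outputs a state $\sigma$ of any rank. Let $N_t(f,\varepsilon,\delta)$ be the least $n$ for which some learner achieves $\chi_f^2(\rho\,\|\,\sigma)\le\varepsilon$ with probability at least $1-\delta$ for every $\rho\in\mathcal D_{d,r}$. We omit $\delta$ when it equals $1/3$.

The case $t=\infty$ is the collective model. Define
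$$w_0=\varepsilon\sqrt{r/d},\qquad \kappa(w)=1+\frac r{\sqrt{1+tw}},\qquad h(w)=\frac1{f(\varepsilon r/(dw))}\quad(w\ge\varepsilon),$$
with $\kappa=1$ for $t=\infty$, and
$$\Psi=\frac{rd}{\varepsilon}\left[\sqrt{\frac dr}\,\kappa(w_0)+\max_{\varepsilon\le w\le1}h(w)\kappa(w)\right].\tag{1}$$

**Theorem 1.2 (Main lower bound).** *There are universal $c,\varepsilon_0>0$ such that $N_t(f,\varepsilon)\ge c\Psi$ for every Petz function $f$, all $d,r,t$, and $0<\varepsilon\le\varepsilon_0$.*

Call $f$ *noncritical* if, for some $K,\gamma>0$, one of the following two inequalities holds throughout $0<x\le y\le1$:
$$f(y)/f(x)\le K(y/x)^{1/2-\gamma},\qquad f(y)/f(x)\ge K^{-1}(y/x)^{1/2+\gamma}.\tag{2}$$
The Bures and Kubo–Mori functions satisfy the first, and the right-inverse function satisfies the second.

**Theorem 1.3 (Upper bounds).** *For $0<\varepsilon\le1$ and $0<\delta\le1/3$,*
$$N_t(f,\varepsilon,\delta)\le C\,\Gamma\,\Psi\left(1+\frac{\log(1/\delta)}d\right).$$
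*One may take $\Gamma=1$ if $t\in\{1,\infty\}$. If $f$ is noncritical, one may take $\Gamma$ to depend only on $K,\gamma$. In all cases one may take $\Gamma=\sqrt{\log(2\min\{r,t\})}$.*

For $\varepsilon\le\varepsilon_0$, the two theorems give the following rates up to universal constants.

| Loss | Batch size | $N_t(f,\varepsilon)$ |
|---|---|---|
| Bures | every $t$ | $\sqrt r\,d^{3/2}\varepsilon^{-1}\big(1+r/\sqrt{1+t\varepsilon\sqrt{r/d}}\big)$ |
| Right-inverse | every $t$ | $d^2\varepsilon^{-2}(1+r/\sqrt t)$ |
| Every $f$ | $t=\infty$ | $rd\,\varepsilon^{-1}\big(\sqrt{d/r}+1/f(\varepsilon r/d)\big)$ |
| Every $f$ | $t=1$ | $r^2d\,\varepsilon^{-1}\big(\sqrt{d/r}+1/f(\varepsilon r/d)\big)$ |

Indeed, $h\asymp1$ for Bures loss, $h(w)\asymp dw/(\varepsilon r)$ for right-inverse loss, and $w\kappa(w)$ is increasing. The third row gives $\sqrt r\,d^{3/2}/\varepsilon^{3/2}$ for geometric loss and $(\sqrt r\,d^{3/2}+rd\log(1/\varepsilon))/\varepsilon$ for Kubo–Mori loss.

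One gap remains. For intermediate $t$ and functions violating (2), such as $\sqrt x$, we do not determine whether the factor $\sqrt{\log(2\min\{r,t\})}$ is needed.

In the collective model we determine the dependence on every parameter.

**Theorem 1.4 (Confidence).** *For $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/3$, with universal constants,*
$$N_\infty(f,\varepsilon,\delta)\asymp\frac{rd}\varepsilon\left(\sqrt{\frac dr}+\frac1{f(\varepsilon r/d)}\right)+\frac{\log(1/\delta)}\varepsilon\left(\sqrt d+\frac1{f(\varepsilon/d)}\right).\tag{3}$$

For Bures and right-inverse loss, this raises the confidence lower bounds of [4, Appendix B] by factors $\sqrt d$ and $d$.

### 1.2 Comparison inequalities and standard facts

Extend $h$ to all $w>0$ by
$$h(w)=\frac{w/r}{m(\max\{w,\varepsilon\}/r,\ \varepsilon/d)}.\tag{4}$$
The functions $h(w)$ and $w\kappa(w)$ are nondecreasing, while $h(w)/w$ and $\kappa(w)$ are nonincreasing. Since $h$ is linear below $\varepsilon$, the maximum in (1) may be taken over $0<w\le1$. Dividing $\varepsilon$ by $K\ge1$ therefore increases $\Psi$ by a factor at most $K^2$.

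**Lemma 1.5 (Mass and normalization).**

1. *If $\chi_f^2(\rho\,\|\,\sigma)\le\varepsilon$ and $F$ is a projector, then $\operatorname{Tr}F\sigma\le2\operatorname{Tr}F\rho+\varepsilon$.*
2. *If $A>0$ and $E=\|\rho-A\|_A^2\le1/2$, then $\chi_f^2(\rho\,\|\,A/\operatorname{Tr}A)\le2E$.*

*Proof.* Let $p=\operatorname{Tr}F\rho$ and $q=\operatorname{Tr}F\sigma$. Cauchy–Schwarz and $m(x,y)\le(x+y)/2$ give $(q-p)^2\le\varepsilon q$, so $q\le2p+\varepsilon$.

The second part follows [4, Lemma 5.2]. With $z=\operatorname{Tr}A$, we have $E=\|\rho\|_A^2-2+z$. Hence $0\le\chi_f^2(\rho\,\|\,A/z)=zE-(z-1)^2$, which forces $z\le2$. □

We use the following facts about Schur–Weyl duality; see [6].

- The space $V^{\otimes q}$ is a direct sum of inequivalent irreducible representations $\mathcal H_\pi$ of $U(V)\times S_q$, indexed by partitions $\pi$ of $q$ with at most $\dim V$ rows. *Weak Schur sampling* measures $\pi$.
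- For a unit vector $x$, the operator $N_x=\sum_i(xx^*)_i$ is at most $\pi_1$ on $\mathcal H_\pi$.
- On $q$ copies of a state, $\pi$ has positive probability exactly when its number of rows is at most the rank.
- Draw a word of $q$ independent letters from the spectrum of that state. Then $\pi_1$ is distributed as the length of its longest weakly increasing subsequence, and the number of rows as the length of its longest strictly decreasing subsequence.

## 2 Geometry of chi-squared loss balls

### 2.1 Diluted projector states

For $r\ge2$ and $d\ge3$, put $k=\min\{r-1,\lfloor(d-1)/2\rfloor\}$ and $s=d-1-k$. Then $r/4\le k\le r$. Write $\mathbb C^d=\mathbb Ce_0\oplus\mathbb C^{k+s}$, fix $0<w\le1$, and set
$$\rho_P=(1-w)e_0e_0^*+wP/k.$$
Here $P$ is a rank-$k$ projector on $\mathbb C^{k+s}$, and $P^\perp$ is its complement in that space.

We also use the *pure family*, in which $k=1$, $s=d-1$, $w=1$, and $e_0$ is absent. In both families $k\le s$, $s\ge d/3$, and $\operatorname{rank}\rho_P\le\min\{r,2k\}$.

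### 2.2 Small eigenvalues of a successful estimate

A successful estimate has many eigenvalues of size $O(\varepsilon/d)$, and their eigenspace is nearly orthogonal to $P$. The next lemma gives two forms of this statement, one for each term of (1).

**Lemma 2.1 (Successful supports).** *Let $\Pi$ and $Q$ be the spectral projectors of $\sigma$ for $[0,\alpha]$ and $[0,\beta]$, where $\alpha=10\varepsilon/s$ and $\beta=30w/k$. If $\chi_f^2(\rho_P\,\|\,\sigma)\le\varepsilon$, then, with $C_1=1860$,*
$$\operatorname{Tr}\Pi P^\perp\ge0.9s,\qquad\|\Pi P\|_{\rm F}^2\le C_1\frac{k\varepsilon}w\sqrt{\frac kd}.\tag{5}$$
*If also $w\ge\varepsilon$, then*
$$\operatorname{Tr}QP\ge0.9k,\qquad\Big\|\frac kw\Pi\rho_PQ\Big\|_{\rm F}^2\le C_1\frac{k\varepsilon}w\,f\Big(\frac{\varepsilon k}{dw}\Big).\tag{6}$$

*Proof.* Lemma 1.5 gives $\operatorname{Tr}\sigma P^\perp\le\varepsilon$ and, when $w\ge\varepsilon$, $\operatorname{Tr}\sigma P\le3w$. The trace bounds follow from $I-\Pi\preceq\sigma/\alpha$ and $I-Q\preceq\sigma/\beta$.

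Let $Q'$ be the spectral projector for $[0,\beta']$, where $\beta'\ge\alpha$. Splitting $\rho_P=(\rho_P-\sigma)+\sigma$ gives
$$\|\Pi\rho_PQ'\|_{\rm F}^2\le2\varepsilon\,m(\alpha,\beta')+2d\alpha^2\le62\varepsilon\,m(\alpha,\beta'),$$
because $d\alpha\le30\varepsilon$ and $\alpha\le m(\alpha,\beta')$. With $\beta'=\alpha$,
$$\frac wk\|\Pi P\|_{\rm F}^2\le\operatorname{Tr}\Pi\rho_P\le\sqrt{2k}\,\|\Pi\rho_P\Pi\|_{\rm F}\le\sqrt{124k\varepsilon\alpha},$$
which proves (5). For (6), take $\beta'=\beta$ and use $m(\alpha,\beta)\le30(w/k)f(\varepsilon k/(dw))$. □

## 3 Fisher information and the measurement lower bounds

Let $U$ be Haar distributed on $U(k+s)$, with columns $u_i$, and put $P=\sum_{a\le k}u_au_a^*$. In this section, indices satisfy $a\le k<b$. For a smooth function $F$, let $\partial_{ba}F$ be the Wirtinger derivative $\partial/\partial z$, at $z=0$, of $F(U\exp(zE_{ba}-\bar zE_{ab}))$, where $E_{ba}$ is a matrix unit. Then
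$$\partial_{ba}u_a=u_b,\qquad\partial_{ba}u_b^*=-u_a^*,\qquad\partial_{ba}P=u_bu_a^*,$$
and Haar invariance gives $\int\partial_{ba}F\,dU=0$.

The transcript $y$ of a learner is the outcome of a POVM on $n$ copies. Its likelihood relative to a finite measure $\nu$ is $p_U(y)=\operatorname{Tr}(E_y\rho_P^{\otimes n})$, with $E_y\succeq0$ of trace one. This function is smooth in $U$, with derivatives bounded uniformly in $y$. Being nonnegative, it has vanishing first derivatives at its zeros. Define
$$\mathcal I(U)=\sum_{a,b}\int_{p_U>0}\frac{|\partial_{ba}p_U(y)|^2}{p_U(y)}\,d\nu(y).$$

### 3.1 Success probability and Fisher information

**Lemma 3.1 (Information needed for success).** *Let the transcript determine projectors $\Pi,Q$ and a matrix $B$, and put $M=B+\Pi PQ$. Let $0<\eta\le10^{-6}k$. Suppose that, with probability at least $2/3$ over $U$ and $y$,*
$$\operatorname{Tr}\Pi P^\perp\ge0.9s,\qquad\operatorname{Tr}QP\ge0.9k,\qquad\|M\|_{\rm F}^2\le\eta.$$
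*Then $\mathbb E\,\mathcal I(U)\ge10^{-4}k^2s^2/\eta$.*

*Proof.* Set $T=100\eta$, $\zeta=(T+\|M\|_{\rm F}^2)^{-1/2}$, and $\varphi_{ba}=\zeta\,u_b^*Mu_a$. Then $\sum|\varphi_{ba}|^2\le1$. Integration by parts at fixed $y$, followed by Cauchy–Schwarz, gives
$$\Big|\mathbb E\sum_{a,b}\partial_{ba}\varphi_{ba}\Big|=\Big|\iint\sum_{a,b}\varphi_{ba}\,\partial_{ba}p_U\,dU\,d\nu\Big|\le\sqrt{\mathbb E\,\mathcal I}.\tag{7}$$

We bound the left side from below. First,
$$\sum_{a,b}\partial_{ba}(u_b^*Mu_a)=\operatorname{Tr}(\Pi P^\perp)\operatorname{Tr}(QP)-s\operatorname{Tr}(PM)+k\operatorname{Tr}(P^\perp M).$$
The first term is always nonnegative. After multiplication by $\zeta$, the other two have total modulus at most $s\sqrt k+k\sqrt s\le2s\sqrt k$.

Next, $\partial_{ba}\|M\|_{\rm F}^2=u_a^*(QM^*\Pi+\Pi MQ)u_b$. Hence
$$\Big|\sum_{a,b}(\partial_{ba}\zeta)\,u_b^*Mu_a\Big|\le\zeta^3\|M\|_{\rm F}^2\le\frac2{3\sqrt{3T}}.$$
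On the event in the hypothesis, $\zeta\ge(1.01T)^{-1/2}$. Since $ks\ge1$ and $T\le10^{-4}k$, the left side of (7) is at least
$$\frac{ks}{\sqrt T}\left(\frac23\cdot\frac{0.81}{\sqrt{1.01}}-2\sqrt{\frac Tk}-\frac2{3\sqrt3}\right)\ge\frac{ks}{10\sqrt T}.\qquad\square$$

### 3.2 Information budgets of $t$-copy measurements

The case $w=1$ of the next lemma is due to Nayak and Zhou [5, Proposition 4.2 and Corollary 4.7]. For completeness we include a Schur–Weyl version of their argument.

**Lemma 3.2 (Diluted information budget).** *Every $t$-copy learner satisfies*
$$\mathcal I(U)\le Cnsw\min\{1,\sqrt{1+tw}/k\}.$$

*Proof.* First consider one POVM on $q\ge1$ copies of $P/k$. Refinement increases information, so assume its elements are $e_ye_y^*\,d\nu(y)$.

Fix $b$. Let $\mathcal K$ be spanned by product vectors with one factor $u_b$ and all other factors in $\operatorname{ran}P$. It is an orthogonal sum of $q$ copies of $(\operatorname{ran}P)^{\otimes(q-1)}$. Let $\phi$ be the projection of $e_y$ onto $\mathcal K$, so that $\int\phi\phi^*d\nu=I_{\mathcal K}$.

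Put $\psi=P^{\otimes q}e_y$ and $T_x=\sum_{i=1}^q(u_bx^*)_i$ for $x\in\operatorname{ran}P$. Then $p_U=k^{-q}\|\psi\|^2$ and $\partial_{ba}p_U=k^{-q}\phi^*T_{u_a}\psi$. Therefore
$$\sum_a\frac{|\partial_{ba}p_U|^2}{p_U}=k^{-q}\max_{\|x\|=1}\frac{|\phi^*T_x\psi|^2}{\|\psi\|^2}\le k^{-q}\max_{\|x\|=1}\|T_x^*\phi\|^2.\tag{8}$$
Bounding the last maximum by $\sum_a\|T_{u_a}^*\phi\|^2$ shows that (8) has integral at most $k^{-q}\cdot k\dim\mathcal K=q$.

For a second bound, extend $x$ to an orthonormal basis of $\operatorname{ran}P$. The operator $T_x^*$ sends product basis vectors of $\mathcal K$ to product basis vectors. It is $(j+1)$-to-one on those with $j$ factors equal to $x$. Thus $\|T_x^*\phi\|^2\le\phi^*(1+N_x)\phi$.

Since $N_x\le\pi_1$ on $\mathcal H_\pi$ for every $x$, the integral of (8) is at most $(q/k)(1+\mathbb E\pi_1)$, where $\pi$ is sampled from $q-1$ copies of $P/k$. Counting weakly increasing subsequences gives
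$$\mathbb P\{\pi_1\ge j\}\le\binom qj\binom{k+j}jk^{-j}\le\Big(\frac{e^2q}{j^2}+\frac{e^2q}{jk}\Big)^j,$$
so $\mathbb E\pi_1\le C(\sqrt q+q/k)$. Use this bound for $q\le k^2$ and the first bound otherwise. After summing over $b$, the information is at most $Csq\min\{1,\sqrt q/k\}$.

Now consider $t'\le t$ copies of $\rho_P$. They form a mixture, with weights independent of $U$, of products having $q\sim\operatorname{Bin}(t',w)$ factors $P/k$ and otherwise known factors. Fisher information is convex, $\mathbb Eq=t'w$, and
$$\mathbb Eq^{3/2}\le(\mathbb Eq\;\mathbb Eq^2)^{1/2}\le t'w\sqrt{1+tw}.$$
This proves the lemma for one round, with $t'$ in place of $n$.

Finally, the score of each round has mean zero given the history. Scores of different rounds are therefore orthogonal, so their informations add. The batch sizes sum to at most $n$ on every run. □

### 3.3 Proof of the main lower bound

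Let $K=10^6C_1$ and $\varepsilon_0=1/K$. Use the diluted family when $r\ge2$ and $d\ge3$, and the pure family otherwise. In either case $r/4\le k\le r$. A learner that succeeds on every state also succeeds under the Haar prior.

If $w\ge Kw_0$, then (5) verifies the hypotheses of Lemma 3.1 with $Q=I$, $B=0$, and $\eta=C_1kw_0/w$. Comparison with Lemma 3.2 gives
$$n\ge c\,\frac{rd}{w_0}\,\kappa(w).\tag{9}$$

If $w\ge K\varepsilon$, use both projectors of Lemma 2.1 and take $M=(k/w)\Pi\rho_PQ$. Its term $B=(k/w)(1-w)\Pi e_0e_0^*Q$ depends only on the transcript. By (6), we may take $\eta=C_1k\varepsilon/(wh(w))$, which is at most $10^{-6}k$ because $h(w)\ge1$. Thus
$$n\ge c\,\frac{rd}\varepsilon\,h(w)\kappa(w).\tag{10}$$

For the diluted family, (9) at $w=Kw_0$ gives the first term of (1), since $\kappa(w_0)\le K\kappa(Kw_0)$. Inequality (10) gives the second, since $h(w)\kappa(w)\le Kh(K\varepsilon)\kappa(K\varepsilon)$ on $[\varepsilon,K\varepsilon]$.

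In the remaining cases $r\le2$, so $1\le\kappa\le3$. As $h$ is nondecreasing, the choice $w=1$ gives both terms. This proves Theorem 1.2. □

## 4 Upper-bound constructions

### 4.1 A $t$-copy submatrix estimator

Let $V\subseteq\mathbb C^d$ be a known subspace, and let $R$ be the compression of $\rho$ to $V$. We measure a batch of $t'$ copies as follows.

1. Test each copy for membership in $V$, and keep the $q$ copies that pass.
2. Apply weak Schur sampling to them, obtaining $\pi$. Choose an integer $\ell=\ell(\pi)$ at least the number of rows of $\pi$.
3. Let $\gamma_\ell$ be the law of a $(\dim V)\times\ell$ matrix of independent standard complex Gaussians. On $\mathcal H_\pi$, apply the POVM $c_\pi^{-1}(GG^*)^{\otimes q}\,d\gamma_\ell(G)$.

The operator $\int(GG^*)^{\otimes q}d\gamma_\ell$ commutes with $U(V)\times S_q$, so it is a scalar on $\mathcal H_\pi$. This scalar defines $c_\pi$. It is positive because $GG^*$ almost surely has rank at least the number of rows of $\pi$. If $\ell=0$, we set $GG^*=0$.

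**Lemma 4.1 (Exponential identity).** *For Hermitian $H<I$ on $V$,*
$$\mathbb E\big[\det(I-H)^\ell e^{\operatorname{Tr}HGG^*}\big]=\big(1+\operatorname{Tr}R[(I-H)^{-1}-I]\big)^{t'}.\tag{11}$$

*Proof.* The measure $\det(I-H)^\ell e^{\operatorname{Tr}HGG^*}d\gamma_\ell$ is the image of $\gamma_\ell$ under $G\mapsto(I-H)^{-1/2}G$. Integrating $c_\pi^{-1}(GG^*)^{\otimes q}$ against it gives $((I-H)^{-1})^{\otimes q}$ on $\mathcal H_\pi$. The unnormalized state of $q$ retained copies is $\binom{t'}q(1-\operatorname{Tr}R)^{t'-q}R^{\otimes q}$. Take the trace against this state and sum over $\pi$ and $q$. □

Put $v(W)=\min\{W,\sqrt{W/t},r/t\}$, which is zero for $t=\infty$.

**Lemma 4.2 (Relative error).** *Suppose $\operatorname{Tr}R\le W$ and $D\ge d$. Write $v=v(W)$ and $\xi=2000D/n$. From $n$ copies in batches of size at most $t$, one can produce a Hermitian $\widehat R$ such that, with probability at least $1-2e^{-D}$, all unit vectors $x,y\in V$ satisfy*
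$$|x^*(\widehat R-R)y|\le\sqrt\xi\left(\sqrt{x^*Rx+v+\xi}+\sqrt{y^*Ry+v+\xi}\right).\tag{12}$$

*Proof.* Use $\lfloor n/t\rfloor$ full batches and at most one smaller batch, with $\ell$ equal to the number of rows. Summing over batches, set
$$\widehat R=\frac1n\sum(GG^*-\ell I),\qquad\Lambda=\sum\ell,\qquad X=\widehat R-R.$$
For $|z|\le1/2$ we have $\log(1-z)\ge-z-z^2$ and $(1-z)^{-1}\le1+z+2z^2$. Thus (11) and independence give, for $\|H\|_{\rm op}\le1/2$,
$$\mathbb E\exp\{n\operatorname{Tr}HX-\Lambda\operatorname{Tr}H^2-2n\operatorname{Tr}RH^2\}\le1.\tag{13}$$

We first control $\Lambda$. Every batch has $\ell\le r\le D$. For a full batch, counting strictly decreasing subsequences gives $\mathbb P\{\ell\ge j\}\le\binom tjW^j/j!$. Hence
$$\mathbb Ee^\ell\le\min\Big\{e^r,\ \sum_{j\ge0}\frac{(etW)^j}{j!^2}\Big\}\le\exp\min\{r,\ etW,\ 2\sqrt{etW}\}\le e^{4tv}.$$
Put $\mu=v+D/n$. By Markov's inequality, the event $\mathcal G=\{\Lambda\le4n\mu\}$ has probability at least $1-e^{-D}$.

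Work in an eigenbasis of $B=R+\mu I$, with eigenvalues $b_1\ge b_2\ge\cdots$. Define an upper triangular matrix $Z$ by
$$Z_{ij}=X_{ij}/\sqrt{b_i}\quad(i<j),\qquad Z_{ii}=X_{ii}/(2\sqrt{b_i}).$$
Then $X=B^{1/2}Z+Z^*B^{1/2}$, so (12) follows if $\|Z\|_{\rm op}^2\le\xi$.

Fix unit vectors $x,y$. We can write $\operatorname{Re}x^*Zy=\operatorname{Tr}TX$, where $T$ is a deterministic Hermitian matrix with $|T_{ij}|\le|x_i||y_j|/(2\sqrt{b_i})$ for $i\le j$. The ordering of the $b_i$ gives $\operatorname{Tr}BT^2\le1$. In particular, $\|T\|_{\rm op}^2\le1/\mu\le n/D$.

Take $H=\frac12\sqrt{D/n}\,T$ in (13). On $\mathcal G$, the two subtracted terms total at most $4n\operatorname{Tr}BH^2\le D$. Therefore
$$\mathbb P\big(\{\operatorname{Re}x^*Zy>22\sqrt{D/n}\}\cap\mathcal G\big)\le e^{-10D}.$$
The unit sphere has a $1/4$-net of size at most $9^{2d}$, and $\|Z\|_{\rm op}$ is at most twice the maximum of $\operatorname{Re}x^*Zy$ over pairs from it. Since $9^{4d}\le e^{9D}$, we obtain $\|Z\|_{\rm op}\le44\sqrt{D/n}\le\sqrt\xi$ with probability at least $1-2e^{-D}$. □

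**Lemma 4.3 (One threshold).** *Suppose (12) holds, $\lambda>0$, and $\xi(\lambda+v)\le\lambda^2/400$.*

1. *If the $i$th largest eigenvalue of $\widehat R$ is at least $\lambda$, it is at most twice the $i$th largest eigenvalue of $R$.*
2. *The compression of $R$ to the eigenvectors of $\widehat R$ with eigenvalues below $\lambda$ has operator norm at most $3\lambda$.*
3. *Let $e$ be a unit eigenvector of $\widehat R$ with eigenvalue $a\ge\lambda$, and let $F$ be the spectral projector of $\widehat R$ for $(-\infty,a]$. Then $\|F(Re-ae)\|^2\le12\xi(a+v)$.*

*Proof.* For a unit vector $x$ and $p=x^*Rx$, inequality (12) gives
$$|x^*(\widehat R-R)x|\le p/2+4\xi+2\sqrt{\xi v}\le p/2+\lambda/4.$$
Thus $R/2-\lambda I/4\preceq\widehat R\preceq3R/2+\lambda I/4$, which proves the first two claims. It also gives $x^*Rx+\xi\le3a$ for unit $x\in\operatorname{ran}F$. Apply (12) to such an $x$ and $y=e$ to obtain the third claim. □

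### 4.2 Multiscale refinement

We construct a learner with error $48\varepsilon$ for $\varepsilon\le1/48$. By Section 1.2, rescaling $\varepsilon$ costs only a constant factor. Set
$$D=4d+\log(1/\delta),\qquad\tau=w_0/r,\qquad g(w)=\sqrt{d/r}+h(w),$$
$$x_0=\min\{1,\max\{r^2/t,w_0\}\},\qquad x_j=2^{-j}x_0,\qquad\lambda_j=x_j/r.$$
Let $L\ge0$ be the least integer with $x_L\le w_0$. Then $\tau/2<\lambda_L\le\tau$.

Start with $V_0=\mathbb C^d$, and write $R_j$ for the compression of $\rho$ to $V_j$. For $j=0,\dots,L$, perform three steps.

1. **Measure the mass.** Put $W_0=1$. For $j\ge1$, test $\lceil40(D+L-j)/\lambda_j\rceil$ copies for membership in $V_j$. If a fraction $\widehat p$ passes, put $W_j=2\widehat p+\lambda_j/4$. If $W_j\le\lambda_j$, skip this stage and put $V_{j+1}=V_j$. Otherwise record $\theta_j=W_j/x_j$. If the recorded values now sum to more than $216$, abort and output $I/d$.
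2. **Estimate the block.** With $v_j=v(W_j)$, apply Lemma 4.2 to $R_j$ using
$$n_j=\left\lceil2\cdot10^6\,\frac{Dr}\varepsilon\Big[g(x_j)\Big(1+\frac{v_j}{\lambda_j}\Big)+\mathbf 1_{j=0}\,h(1)\Big]\right\rceil\tag{14}$$
copies.
3. **Freeze.** Diagonalize the estimate. Freeze each eigenvector $e$ whose eigenvalue $a_e$ is at least $\lambda_j$. The other eigenvectors span $V_{j+1}$.

Let $A$ have eigenvalue $\max\{a_e,\varepsilon/r\}$ on each frozen vector and $\varepsilon/d$ on $V_{L+1}$. Output $A/\operatorname{Tr}A$.

### 4.3 Error accounting

Call a mass test *accurate* if $|\widehat p-\operatorname{Tr}R_j|\le\operatorname{Tr}R_j/2+\lambda_j/8$. By Bernstein's inequality, it is inaccurate with conditional probability at most $2e^{-D-(L-j)}$. An accurate test gives $\operatorname{Tr}R_j\le W_j\le3\operatorname{Tr}R_j+\lambda_j/2$. In particular, $W_j\le6\operatorname{Tr}R_j$ if the stage is not skipped. Call a block estimate accurate if (12) holds.

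With $\xi_j=2000D/n_j$, definition (14) ensures
$$\xi_j(\lambda_j+v_j)\le\frac{\varepsilon\lambda_j}{1000\,r\,g(x_j)}\le\frac{\lambda_j\tau}{1000},\qquad\xi_0h(1)\le\frac\varepsilon{1000r}.\tag{15}$$
Since $\tau<2\lambda_j$, Lemma 4.3 applies to every accurate estimate. While all steps are accurate, we therefore have
$$\|R_{j+1}\|_{\rm op}\le3\lambda_j.\tag{16}$$
This also holds after a skipped stage, where $\operatorname{Tr}R_j\le\lambda_j$.

Order the frozen vectors by stage, and within a stage by decreasing eigenvalue. Append an orthonormal basis of the remaining subspace. If $e$ is frozen at stage $j$, Lemma 4.3(3) gives
$$|e^*\rho e-a_e|^2+\sum_{e'\text{ after }e}|e'^*\rho e|^2\le12\xi_j(a_e+v_j).\tag{17}$$

The next lemma shows that the scales share one rank budget. This lets us avoid paying separately for each scale.

**Lemma 4.4 (Shared rank budget).** *While all steps are accurate, at most $2r$ vectors are frozen and the learner does not abort.*

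*Proof.* Suppose $q$ vectors have been frozen. Let $S$ be the $q\times q$ matrix with entries $e^*\rho e'/\sqrt{a_ea_{e'}}$. By (15) and $a_e\ge\lambda_j$, the right side of (17) is at most $0.012a_e\tau$. Every frozen eigenvalue exceeds $\tau/2$, so $\|S-I\|_{\rm F}^2\le0.048q$. But $\operatorname{rank}S\le r$ gives $\|S-I\|_{\rm F}^2\ge q-r$. Hence $q\le2r$.

Let $k_i$ be the number frozen at stage $i$, and consider the mass test at stage $J$. By (16), for $1\le j\le J$,
$$\operatorname{Tr}R_j\le6\sum_{i=j}^{J-1}k_i\lambda_i+6r\lambda_J.$$
Divide by $x_j=r\lambda_j$ and sum the geometric series:
$$\sum_{j=1}^J\frac{\operatorname{Tr}R_j}{x_j}\le\frac{12}r\sum_{i<J}k_i+12\le36.$$
The recorded values $\theta_j$ therefore sum to at most $216$. □

Each recorded $\theta_j$ exceeds $1/r$, so every run makes at most $216r+1$ block estimates. Summing over the first inaccurate step, the probability of any inaccuracy is at most
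$$2(216r+1)e^{-D}+4e^{-D}\le438\,d\,e^{-D}\le\delta.$$

Assume all steps are accurate. Let $A_0$ have eigenvalue $a_e$ on each frozen vector and vanish on $V_{L+1}$. We bound $\|\rho-A_0\|_A^2$.

All eigenvalues of $A$ are at least $\varepsilon/d$. By (4), each entry in the row or column of $e$ has weight at most $h(ra_e)/a_e$. The entries in (17) and their transposes therefore contribute at most
$$24\xi_j(a_e+v_j)\,h(ra_e)/a_e.$$
Note that $h(ra_e)/a_e\le h(x_j)/\lambda_j$.

- For $j\ge1$, Lemma 4.3(1) and (16) give $a_e\le12\lambda_j$. By (15), the contribution is at most $0.3\varepsilon/r$.
- For $j=0$, the term containing $v_0$ is at most $0.024\varepsilon/r$. Since $h(ra_e)\le(1+ra_e)h(1)$, the other term is at most $0.024\varepsilon(1/r+a_e)$. The eigenvalues frozen at this stage sum to at most $2$.

By Lemma 4.4, these contributions total at most $\varepsilon$. The final block has rank at most $r$ and norm at most $3\tau$, so it contributes at most $(d/\varepsilon)\cdot9r\tau^2=9\varepsilon$. Also,
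$$\|A-A_0\|_A^2\le\operatorname{Tr}(A-A_0)\le3\varepsilon.$$
Thus $\|\rho-A\|_A^2\le(\sqrt{10}+\sqrt3)^2\varepsilon\le24\varepsilon$. Lemma 1.5 bounds the loss of the output by $48\varepsilon$.

### 4.4 Copy accounting

The following bounds hold on every run. Write $\Psi_*=\varepsilon\Psi/(rd)$. By Section 1.2, $g(x_j)\kappa(x_j)\le2\Psi_*$ for all $j\le L$.

The mass tests use $O(D/\tau)=O(Dr\Psi_*/\varepsilon)$ copies. At stage $0$ we have $v_0\le2\lambda_0\kappa(x_0)$: use $v_0\le t^{-1/2}$ if $x_0=1$, and $v_0\le r/t\le\lambda_0$ otherwise. Hence $n_0=O(Dr\Psi_*/\varepsilon)$.

If $L\ge1$, then $t<\infty$ and $x_0=\min\{1,r^2/t\}$. Consider a block estimate at stage $j\ge1$. If $tx_j\le1$, then $v_j\le W_j$ and $\lambda_j<W_j$ give
$$1+v_j/\lambda_j\le2r\theta_j\le3\theta_j\kappa(x_j).$$
If $tx_j>1$, then $v_j\le\sqrt{W_j/t}$ and $tx_j\le2^{-j}r^2$ give
$$1+v_j/\lambda_j\le\frac r{\sqrt{tx_j}}\big(2^{-j/2}+\sqrt{\theta_j}\big)\le\sqrt2\,\kappa(x_j)\big(2^{-j/2}+\sqrt{\theta_j}\big).$$

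Let $\mathcal J=\{1\le j\le L:tx_j>1\}$. The abort rule ensures $\sum\theta_j\le216$ over the estimates actually made. By Cauchy–Schwarz, the total number of copies is at most
$$C\,\frac{Dr}\varepsilon\left[\Psi_*+\Big(\sum_{j\in\mathcal J}g(x_j)^2\kappa(x_j)^2\Big)^{1/2}\right].\tag{18}$$
The set $\mathcal J$ is empty for $t\in\{1,\infty\}$ and always has at most $\log_2\min\{t,r^2\}$ elements. This proves the first and last choices of $\Gamma$ in Theorem 1.3.

Finally, suppose $f$ is noncritical. On $\mathcal J$ we have $\kappa(x_j)\asymp r/\sqrt{tx_j}$. The terms $\sqrt{d/r}\,\kappa(x_j)$ are therefore comparable to a geometric sequence with ratio $\sqrt2$. The terms $h(x_j)\kappa(x_j)$ with $x_j<\varepsilon$ are comparable to one with ratio $1/\sqrt2$.

For $i\le j$ in $\mathcal J$ with $x_j\ge\varepsilon$, the first condition in (2) bounds
$$\frac{h(x_i)\kappa(x_i)}{h(x_j)\kappa(x_j)}$$
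by $CK2^{-\gamma(j-i)}$. The second condition gives the same bound for its reciprocal. Each of the three sequences thus decays geometrically from one endpoint. The square root in (18) is $O_{K,\gamma}(\Psi_*)$, which completes the proof of Theorem 1.3. □

## 5 Collective measurements: matching confidence bounds

We now prove Theorem 1.4.

### 5.1 Lower bound

Theorem 1.2 gives the first term of (3). For the second, apply Lemma 2.1 to the pure family, where $Q=I$. If $\sigma$ succeeds for a pure state $\psi\psi^*$, then
$$\operatorname{Tr}\Pi(I-\psi\psi^*)\ge0.9(d-1),\qquad\|\Pi\psi\|^2\le\eta:=C_1\varepsilon\min\{d^{-1/2},f(\varepsilon/d)\}.$$

Fix an orthonormal basis $e_0,\dots,e_{d-1}$. If $\sigma$ succeeds for $e_0$, then $\|\Pi e_i\|^2\ge1/2$ for at least four fifths of the indices $i\ge1$. Hence, for some fixed $i\ge1$, the event
$$\mathcal E=\{\|\Pi e_0\|^2\le\eta,\ \|\Pi e_i\|^2\ge1/2\}$$
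has probability at least $\frac23\cdot\frac45>\frac12$ on input $e_0$.

Put $u=9\eta\le1/2$ and $\psi_z=\sqrt{1-u}\,e_0+z\sqrt u\,e_i$ for $|z|=1$. On $\mathcal E$,
$$\|\Pi\psi_z\|\ge\sqrt{u/2}-\sqrt\eta>\sqrt\eta,$$
so the output fails for every $\psi_z$. Averaging over the phase removes the coherences between different numbers of factors $e_i$. Thus
$$\mathbb E_z(\psi_z\psi_z^*)^{\otimes n}\succeq(1-u)^n(e_0e_0^*)^{\otimes n}.$$
It follows that $\delta\ge(1-u)^n/2$. For $\delta\le1/3$, this gives $n\ge c\log(1/\delta)/\eta$, the second term of (3).

### 5.2 Upper bound

Let $n$ be a sufficiently large constant multiple of the right side of (3). Draw a Poisson number of copies with mean $n$. Apply the measurement of Section 4.1 to all of them, with $V=\mathbb C^d$ and $\ell=r$. Aborting when more than $2n$ copies are requested adds at most $e^{-n/3}\le\delta/2$ to the failure probability, so we analyze the untruncated experiment.

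Averaging (11) over the number of copies gives
$$\mathbb Ee^{\operatorname{Tr}HGG^*}=\det(I-H)^{-r}\exp\big(n\operatorname{Tr}\rho[(I-H)^{-1}-I]\big).$$
This is the Laplace transform of a noncentral Wishart matrix. Write $\rho=MM^*$ with $M\in\mathbb C^{d\times r}$. Then $GG^*/n$ has the law of $\widehat M\widehat M^*$, where $\widehat M=M+Z$ and $Z$ has independent centered complex Gaussian entries of variance $1/n$. We output the normalization of $A=GG^*/n+(\varepsilon/d)I$ and analyze it in this representation.

The event $\|Z\|_{\rm op}^2\le Cd/n$ has probability at least $1/2$. By Gaussian concentration, with probability at least $1-\delta/2$ we can write
$$Z=Z_1+Z_2,\qquad\|Z_1\|_{\rm op}^2\le Cd/n,\qquad\|Z_2\|_{\rm F}^2\le C\log(1/\delta)/n.$$
On this event $\|Z\|_{\rm F}\le1$. Expand
$$\rho-A=ZZ^*-(\varepsilon/d)I-\widehat MZ^*-Z\widehat M^*.$$
We have $\|(\varepsilon/d)I\|_A^2\le\varepsilon$. Since $ZZ^*\preceq2Z_1Z_1^*+2Z_2Z_2^*$,
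$$\|ZZ^*\|_A^2\le\frac d\varepsilon\|ZZ^*\|_{\rm F}^2\le\frac{Cd\,(\sqrt r\,d+\log(1/\delta))^2}{\varepsilon n^2}\le\varepsilon.$$

For the last two terms, take a singular value decomposition $\widehat M=\sum_i\sqrt{a_i}\,e_iy_i^*$. It has at most $r$ terms, and $\sum a_i\le4$. Put $b_i=a_i/m(a_i,\varepsilon/d)$. Homogeneity and monotonicity of $m$ give
$$b_i\le\frac{1+ra_i}{f(\varepsilon r/d)},\qquad b_i\le\frac4{f(\varepsilon/d)}.$$
The row of $\widehat MZ^*$ indexed by $e_i$ has squared norm $a_i\|Zy_i\|^2$, so
$$\|\widehat MZ^*\|_A^2\le\sum_ib_i\|Zy_i\|^2\le\frac Cn\left(\frac{rd}{f(\varepsilon r/d)}+\frac{\log(1/\delta)}{f(\varepsilon/d)}\right)\le\varepsilon.$$
The adjoint has the same norm, and hence $\|\rho-A\|_A^2\le16\varepsilon$.

Run the construction with $\varepsilon/32$ and apply Lemma 1.5. Since $f(x/32)\ge f(x)/32$, this changes the copy count by a universal factor. Theorem 1.4 follows. □

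## References

[1] Steven T. Flammia and Ryan O'Donnell. Quantum chi-squared tomography and mutual information testing. *Quantum* **8**, 1381 (2024).

[2] Richard D. Gill and Boris Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79 (1995).

[3] Ufuk Keskin, Jason Luo, Mahbod Majid, and Matthew Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718 (2026).

[4] Rank-dependent lower bounds for quantum chi-squared tomography. Manuscript generated by the automated research pipeline of Chenghua Liu and Hanyu Li.

[5] Ashwin Nayak and Xingyu Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514 (2026).

[6] Ryan O'Donnell and John Wright. Efficient quantum tomography. In *Proceedings of STOC*, 899–912 (2016).

[7] Angelos Pelecanos, Jack Spilecki, Ewin Tang, and John Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806 (2025).

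[8] Angelos Pelecanos, Jack Spilecki, Ewin Tang, and John Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117 (2026).

[9] Dénes Petz. Monotone metrics on matrix spaces. *Linear Algebra and its Applications* **244**, 81–96 (1996).

[10] Sebastian Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141 (2026), Section 10.30.65.

[11] Kristan Temme, Michael J. Kastoryano, Mary Beth Ruskai, Michael M. Wolf, and Frank Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. *Journal of Mathematical Physics* **51**, 122201 (2010).
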